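# A short proof of asymptotic normality for the Hermite single-index estimator of heterogeneous treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract** Single-index models describe heterogeneous treatment effects through one linear score and an unknown link function. Yu et al. (2025) estimate both by regressing a doubly robust outcome on a Hermite sieve, and their main theorem asserts that the estimated index is asymptotically normal. We show that this theorem needs correction: its conditions contradict each other, and its variance lies below the information bound. We then give a short proof of a corrected theorem. It allows unbounded links and covariates, errors with only two moments, and every smoothness order and truncation level in the original statement. It constrains the link in a weighted Sobolev norm and requires some additional conditions, which we list. The proof rests on one variational inequality and one Fourier estimate. The corrected variance agrees with the simulations reported by Yu et al.

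**KEY WORDS**: Asymptotic normality, Heterogeneous treatment effect, Sieve method, Single-index model

## 1 Introduction

The benefit of a treatment usually depends on who receives it. In an observational study, this dependence can be estimated by regressing an augmented inverse probability weighted outcome on the covariates (Robins et al., 1994; Lee et al., 2017; Kennedy, 2023). A single-index regression keeps the result interpretable, and inference then rests on the limit distribution of the estimated index.

That distribution has been derived for several smoothers. Ichimura (1993) and Härdle et al. (1993) treated kernel least squares and obtained the sandwich variance built from the projected score. Shen (1997) and Ding and Nan (2011) gave general theorems for sieve estimators, with rates and stochastic equicontinuity among the hypotheses. Dong et al. (2019) used Hermite polynomials to accommodate unbounded links and supports. The closest complete proofs that we know are those of Kuchibhotla and Patra (2020) for smoothing splines and Kuchibhotla et al. (2023) for convex Lipschitz links, both with bounded covariates. They bound the entropy of infinite-dimensional classes, prove separate rate theorems for the regression function and the index, and construct an approximately least favorable path.

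Yu et al. (2025) applied the Hermite estimator to treatment effects. Their main result, Theorem 2, states under their Conditions C1–C6 that

$$\sqrt n\,V^T(\hat\gamma-\gamma_0)\xrightarrow{d}N\big(0,\sigma^2(V^T\Sigma_\Gamma V)^{-1}\big).\tag{1.1}$$

Here the columns of $V$ are an orthonormal basis of $\gamma_0^\perp$, $\sigma^2$ is the error variance, and $\Sigma_\Gamma=E[g_{0,k}'(\gamma_0^TX)^2XX^T]$, with $g_{0,k}$ the truncated Hermite series of the link. As printed, this statement is true only because no model satisfies its conditions. Moreover, no estimator has the limit (1.1) throughout a simple Gaussian model. We therefore prove a corrected theorem in its place. Remark 1 lists the changes to the hypotheses, including two that we have not shown to be necessary.

Two devices keep the proof short. First, we compare the fitted link with small perturbations of the truncated true link, in the spirit of Shen (1997). The resulting inequality gives both the rate of the link and the approximate normal equations, even if the constraint binds. Second, Fourier inversion reduces every empirical process in the normality proof to one indexed by the finite-dimensional parameter alone. Hilbert space bounds of this kind are classical in one variable (Marcus, 1985; Eggermont and LaRiccia, 2009). The proof needs no entropy bound for the class of links, no peeling, no preliminary rate for the index, and no expansion of a Hessian.

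Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 compares the two variance formulas with published simulations. Section 5 concludes. The Appendix contains all proofs.

## 2 Estimation of the treatment effect

### 2.1 Notation and model

We observe $n$ independent copies of $(Y,D,X)$, with treatment $D\in\{0,1\}$ and covariates $X\in\mathbb R^p$, $p\ge2$. The model is

$$Y=Dg_0(\gamma_0^TX)+\mu_0(X)+\epsilon,\qquad\|\gamma_0\|=1.$$

Write $U=\gamma_0^TX$, $W=V^TX$, $\mu_1(X)=\mu_0(X)+g_0(U)$ and $\pi(X)=P(D=1\mid X)$.

### 2.2 Assumptions

**Assumption 1.** The potential outcomes satisfy $Y=Y(D)$, and $(Y(0),Y(1))$ is independent of $D$ given $X$.

**Assumption 2.** The propensity score $\pi(X)$ is bounded away from 0 and 1. It follows a logistic model in $\tilde X=(1,X^T)^T$ with coefficient $\beta_0$.

**Assumption 3.** For $d=0,1$, we have $\mu_d(x)=\mu_d(x;\alpha_{d,0})$ in a given parametric family.

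**Assumption 4.** The estimator of $\theta_0=(\beta_0,\alpha_{0,0},\alpha_{1,0})$ satisfies $\hat\theta-\theta_0=O_p(n^{-1/2})$. Near $\alpha_{d,0}$, the map $\alpha\mapsto\mu_d(X;\alpha)$ is continuously differentiable, and its gradient is dominated by a square integrable function of $X$.

Assumptions 1–3 are those of Yu et al. (2025), and they make $g_0(U)$ the conditional average treatment effect. Assumption 4 spells out the regularity that their Taylor expansions use.

### 2.3 Estimation procedure

The doubly robust outcome is

$$Y^*=\frac{D(Y-\mu_1)}{\pi}-\frac{(1-D)(Y-\mu_0)}{1-\pi}+\mu_1-\mu_0=g_0(U)+\xi,\qquad \xi=\frac{(D-\pi)\epsilon}{\pi(1-\pi)}.$$

Let $\hat Y$ be the same outcome computed with $\hat\theta$.

Put $v(u)=e^{-u^2/2}$ and $\|g\|_v^2=\int g^2v$. The Hermite polynomials $h_0,h_1,\dots$ are orthonormal for this norm and satisfy $h_j'=\sqrt j\,h_{j-1}$. Let $\mathcal H=(h_0,\dots,h_{k-1})^T$. Given a set $\Gamma\subset\mathbb R^p$ and a class $G$ of links, let $S$ consist of the unit vectors in $\Gamma$, and let $G_k$ consist of the polynomials in $G$ of degree less than $k$. The estimator is any measurable

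$$(\hat\gamma,\hat g)\in\arg\min_{S\times G_k}\sum_{i=1}^n\{\hat Y_i-g(\gamma^TX_i)\}^2.\tag{2.1}$$

Yu et al. take $G$ to be a ball for $\|\cdot\|_v$. They also treat it as compact and require a uniform bound on the derivatives of its members, although such a ball has neither property. We use a ball that has both:

$$G=\{g:|g|_2\le M\},\qquad |g|_s^2=\sum_{j=0}^s\int (g^{(j)})^2w,\qquad w=v^{1/10}.\tag{2.2}$$

Derivatives are understood in the Sobolev sense. The constraint remains quadratic in the Hermite coefficients.

## 3 Asymptotic properties

Condition C2 of Yu et al. requires, among other things, that the eigenvalues of

$$\Sigma_2=E[\mathcal H'(U)\mathcal H'(U)^T]\quad\text{and}\quad\Sigma_3=E[\mathcal H(U)\mathcal H(U)^T]$$

lie between positive constants. Their Condition C4 is $k/n\to0$ and $nk^{-m}\to0$, where the integer $m$ is the smoothness of $g_0$. This forces $m\ge2$.

**Proposition 1.** *(a) No distribution satisfies Condition C2 as $k\to\infty$, even if $h_0$ is omitted from $\mathcal H$.*

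*For (b) and (c), let $X\sim N(0,I_2)$, $D\sim\mathrm{Bernoulli}(1/2)$ and $\epsilon\sim N(0,1)$ be independent. Let $\mu_0=0$, $g_0(u)=u$ and $\gamma_0=(\cos\vartheta,\sin\vartheta)^T$ with $|\vartheta|<1$.*

*(b) No estimator with $\|\hat\gamma\|=1$ and $\hat\gamma_1\ge0$ satisfies (1.1) for every $\vartheta$.*

*(c) Suppose that $\gamma_0$ and $\theta_0$ are known, that C4 holds, and that $G=\{g:\|g\|_v\le M\}$ with $M>\|g_0\|_v$. Then $\|\hat g-g_0\|_v\ge M-\|g_0\|_v$ with probability tending to one.*

Part (b) shows that the variance must change. Part (c) shows that the original class $G$ does not give the consistency on which the argument for (1.1) relies. To state the corrected result, define

$$r(u)=g_0'(u)E[W\mid U=u],\qquad Z=g_0'(U)W-r(U),$$

$$J=E[ZZ^T],\qquad \Omega=\sigma^2E\left[\frac{ZZ^T}{\pi(X)\{1-\pi(X)\}}\right].$$

Our conditions are numbered to match the original ones.

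- **C1′.** $\Gamma$ is compact with $\gamma_0$ in its interior, $G$ is given by (2.2), and $|g_0|_2<M$.
- **C2′.** $\lambda_{\min}(\Sigma_3)\ge c_0>0$ for all $k$, and $J$ is nonsingular. The only $(\gamma,g)\in S\times G$ with $g(\gamma^TX)=g_0(U)$ almost surely is $(\gamma_0,g_0)$.
- **C3′.** For some integer $m\ge2$, $|g_0|_m<\infty$, and each coordinate of $r$ has finite norm $|\cdot|_{m-1}$.
- **C4′.** $nk^{-m}\to0$.
- **C5′.** $E[\epsilon\mid D,X]=0$ and $E[\epsilon^2\mid D,X]=\sigma^2$.
- **C6′.** For every $\gamma\in S$, the variable $\gamma^TX$ has a density bounded by $Mv$.

**Remark 1.** Conditions C4′–C6′ and the bound on $\Sigma_3$ are contained in the original conditions. We drop the upper bound on $k$, the other eigenvalue bounds, and the second half of C6. Besides Assumption 4 and the use of a Sobolev ball, we add three things.

- *Identification.* Nonsingularity of $J$ replaces the original lower bound on $\Sigma_\Gamma$. Uniqueness of $(\gamma_0,g_0)$ is used without statement in the original consistency proof.
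- *Growth.* Derivatives are square integrable against $w$ rather than $v$. This still admits all polynomial and exponential links.
- *Smoothness of $r$.* The function $r$ must be as smooth as $g_0'$. Compare condition (B2) of Kuchibhotla and Patra (2020).

The last two are real restrictions, and we have not shown that they are necessary.

**Remark 2.** The conditions can be met. Let $X\sim N(0,I_p)$ and $-\gamma_0\notin\Gamma$, let $g_0$ be nonconstant with $|g_0|_m<\infty$, and take $M$ large. Then $\Sigma_3$ is a fixed multiple of the identity, $r=0$, and $J=E[g_0'(U)^2]I_{p-1}$. Uniqueness follows by differentiating $g(\gamma^Tx)=g_0(\gamma_0^Tx)$ in $x$.

**Theorem 1.** *Under Assumptions 1–4 and Conditions C1′–C6′, $\|\hat\gamma-\gamma_0\|+\|\hat g-g_0\|_v\to_p0$.*

**Theorem 2.** *Under the same hypotheses,*

$$\sqrt n\,V^T(\hat\gamma-\gamma_0)=J^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi_iZ_i+o_p(1)\xrightarrow{d}N(0,J^{-1}\Omega J^{-1}).$$

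**Remark 3.** The limit differs from (1.1) for two reasons. The regression error of $Y^*$ is $\xi$ rather than $\epsilon$. In addition, estimating the link replaces $g_0'(U)W$ by $Z$; in the original proof this effect is the term $\bar J_{n,16}$, which is dropped without a bound. Since $\Omega\succeq4\sigma^2J$ and $J\preceq E[g_0'(U)^2WW^T]$, the correct covariance is at least four times the one in (1.1), evaluated at the untruncated link.

## 4 Comparison with simulation studies

Yu et al. (2025, Table 1) simulate $X\sim N(0,I_3)$, $g_0(u)=u$, $\gamma_0=(0.8,-0.6,0)^T$ and $\sigma=1$. With half of the units treated, the log odds of treatment are $b^TX$, where $b=(1,0,-0.5)^T$. Then $1/\{\pi(1-\pi)\}=2+2\cosh(b^TX)$, so

$$J=I_2,\qquad\Omega=2I_2+2e^{5/8}(I_2+V^Tbb^TV).$$

Table 1 gives the standard deviations implied by each formula.

**Table 1.** Predicted and reported standard deviations

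| $n$ | Estimator | Formula (1.1) | Theorem 2 | Reported |
|---|---|---|---|---|
| 1000 | $\hat\gamma_1$ | 0.019 | 0.050 | 0.052 |
| | $\hat\gamma_2$ | 0.025 | 0.067 | 0.075 |
| | $\hat\gamma_3$ | 0.032 | 0.082 | 0.086 |
| 1500 | $\hat\gamma_1$ | 0.015 | 0.041 | 0.042 |
| | $\hat\gamma_2$ | 0.021 | 0.055 | 0.056 |
| | $\hat\gamma_3$ | 0.026 | 0.067 | 0.070 |

The reported values are close to those of Theorem 2. This is only a plausibility check, because that design violates strict overlap and the simulations do not use the constraint (2.2). The confidence intervals of Yu et al. come from the bootstrap and do not rely on (1.1).

## 5 Conclusion

Over a Sobolev ball of links, the Hermite sieve estimator of the index is asymptotically normal with the sandwich covariance of Theorem 2. We have not determined whether the index estimator computed over the original $\|\cdot\|_v$ ball has the same limit. By Proposition 1(c), a proof of that could not pass through consistency of the link in $\|\cdot\|_v$. We also do not treat the limit law of the Hermite coefficients, which is Theorem 3 of Yu et al.

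## Appendix

Let $\mathbb P_n$ denote the sample average, and let $P$ denote expectation over a new observation with all estimators held fixed. The corresponding $L^2$ norms are $\|\cdot\|_n$ and $\|\cdot\|_P$, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Write $\hat U=\hat\gamma^TX$. Constants $C$ do not depend on $n$ or $k$, and vectors are treated coordinatewise. For random $x_n$, the symbols $O_p(x_n)$ and $o_p(x_n)$ mean $x_nO_p(1)$ and $x_no_p(1)$. We repeatedly use

$$E[\xi\mid X]=0,\quad E[\xi^2\mid X]=\frac{\sigma^2}{\pi(1-\pi)}\le C,\quad E[Z\mid U]=0,\quad \|\phi(U)\|_P\le C\|\phi\|_v\le C|\phi|_0.$$

Let $\Pi_\ell$ be the orthogonal projection in $L^2(w)$ onto the polynomials of degree less than $\ell$.

**Lemma 1.** *(a) $E[(1+\|X\|)^q\sup_{\gamma\in S}v(\gamma^TX)^{-b}]<\infty$ for $q\ge0$ and $0\le b<1$.*

*(b) $\phi(u)^2\le C|\phi|_1^2/w(u)$, and $\{\phi(u)-\phi(u')\}^2\le|\phi|_1^2\,|u-u'|/\min\{w(u),w(u')\}$.*

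*(c) If $|\phi|_s<\infty$, then $|\phi-\Pi_\ell\phi|_s\to0$ as $\ell\to\infty$. Moreover, for $0\le i\le s$,*

$$|\Pi_\ell\phi|_s\le|\phi|_s,\qquad|\phi-\Pi_\ell\phi|_i\le C\ell^{-(s-i)/2}|\phi|_s,\qquad|\Pi_\ell\phi|_{s+1}\le C\ell^{1/2}|\phi|_s.$$

*Proof.* (a) By C6′, $Ev(\gamma^TX)^{-b}<\infty$ for each $\gamma\in S$ and each $b<1$. Since $S$ contains a basis of $\mathbb R^p$, it follows that $Ee^{c\|X\|^2}<\infty$ for some $c>0$. If $N_\varepsilon$ is a finite $\varepsilon$-net of $S$, the supremum is at most $e^{\varepsilon\|X\|^2}\sum_{\gamma\in N_\varepsilon}v(\gamma^TX)^{-b}$. Take $\varepsilon$ small and apply Hölder's inequality.

(b) Let $I$ be the unit interval that starts at $u$ and extends toward the origin. Then $\phi(u)^2\le2\int_I(\phi^2+\phi'^2)$, and $w(u)\le Cw$ on $I$. The second bound is the Cauchy–Schwarz inequality for $\int_u^{u'}\phi'$.

(c) The polynomials $e_j(u)=10^{-1/4}h_j(u/\sqrt{10})$ form an orthonormal basis of $L^2(w)$, and $(e_{j-1}w)'=-\sqrt{j/10}\,e_jw$. If $\phi=\sum a_je_j$ and $|\phi|_1<\infty$, integration by parts gives $\phi'=\sum\sqrt{j/10}\,a_je_{j-1}$; the boundary terms vanish by (b). Hence $|\phi|_s^2=\sum b_{s,j}a_j^2$, with weights $b_{s,j}$ between two positive multiples of $(1+j)^s$. All four claims follow. ∎

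Put $\Phi=(1+\|X\|)^2\sup_{\gamma\in S}w(\gamma^TX)^{-1/2}$, which is square integrable by (a). For $\gamma\in S$ and $t=\|\gamma-\gamma_0\|$, part (b) and the mean value theorem give

$$(1+\|X\|)\,|\phi(\gamma^TX)-\phi(U)|\le Ct^{s/2}|\phi|_s\Phi\qquad(s=1,2),\tag{A.1}$$

$$|\phi(\gamma^TX)-\phi(U)-\phi'(U)X^T(\gamma-\gamma_0)|\le t^{3/2}|\phi|_2\Phi.\tag{A.2}$$

The next lemma uses a standard maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1). If $\mathcal F$ is a pointwise measurable class with envelope $F$, then

$$E\sup_{f\in\mathcal F}|\mathbb G_nf|^2\le C\,PF^2\left(\sup_Q\int_0^1\sqrt{1+\log N(x\|F\|_Q,\mathcal F,L^2(Q))}\,dx\right)^2.\tag{A.3}$$

Here $N$ is the covering number and $Q$ ranges over finitely supported probability measures. We apply it only to Lipschitz families indexed by $\gamma$.

**Lemma 2.** *Let $A$ be a function of one observation with $E[A^2\mid X]\le C(1+\|X\|)^4$. Let $s\in\{1,2\}$, and let $\phi,\chi$ be data-dependent functions with $|\phi|_s,|\chi|_s\le C$. Put $\kappa_1=1/3$ and $\kappa_2=5/9$. If $\hat\gamma\to_p\gamma_0$, then*

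$$\mathbb G_nA(\phi\chi)(U)=O_p(\|\phi\|_v^{\kappa_s}),\qquad\mathbb G_nA\{(\phi\chi)(\hat U)-(\phi\chi)(U)\}=o_p(\|\phi\|_v^{\kappa_s}).$$

*Proof.* Let $\zeta=\phi\chi v^{9/20}$, and expand $\zeta^{(j)}$, $j\le s$, by the Leibniz rule. In each term, one of $\phi,\chi$ is differentiated fewer than $s$ times, so that factor is at most $Cw^{-1/2}$ by Lemma 1(b). The factor coming from $v^{9/20}$ is at most $Cw$. Therefore $\int(\zeta^{(j)})^2\le C$. Since $v^{4/5}=v^{7/9}w^{2/9}$, Hölder's inequality also gives

$$\int\zeta^2\le C\int\phi^2v^{4/5}\le C\|\phi\|_v^{14/9}.$$

Write $\zeta(u)=\int a(\omega)e^{i\omega u}d\omega$ and $L=1+|\omega|$. By Plancherel's identity and Hölder's inequality,

$$\int|a|^2L^{8/7}\le\Big(\int|a|^2\Big)^{1-\frac4{7s}}\Big(\int|a|^2L^{2s}\Big)^{\frac4{7s}}\le C\|\phi\|_v^{2\kappa_s}.$$

In particular, $a$ is integrable. Let $f_{\omega,\gamma}=A\,v(\gamma^TX)^{-9/20}e^{i\omega\gamma^TX}$. For $\gamma,\gamma'\in S$,

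$$|f_{\omega,\gamma}|\le F,\qquad|f_{\omega,\gamma}-f_{\omega,\gamma'}|\le L\|\gamma-\gamma'\|F,$$

where $F=|A|(1+\|X\|)^2\sup_{\gamma\in S}v(\gamma^TX)^{-9/20}$ is square integrable by Lemma 1(a). Fubini's theorem gives

$$\mathbb G_nA(\phi\chi)(\gamma^TX)=\int a(\omega)\,\mathbb G_nf_{\omega,\gamma}\,d\omega.$$

By the Cauchy–Schwarz inequality, it now suffices to show that

$$\int|\mathbb G_nf_{\omega,\gamma_0}|^2L^{-8/7}d\omega=O_p(1),\qquad\int|\mathbb G_n(f_{\omega,\hat\gamma}-f_{\omega,\gamma_0})|^2L^{-8/7}d\omega=o_p(1).$$

The first integral has expectation at most $C\,PF^2$. For the second, fix $\omega$ and $\varepsilon>0$. The class $\{f_{\omega,\gamma}-f_{\omega,\gamma_0}:\gamma\in S,\ \|\gamma-\gamma_0\|\le\varepsilon\}$ has envelope $\min(\varepsilon L,2)F$, and its covering numbers relative to this envelope are at most $\{C(1+\varepsilon L)/x\}^p$. Applying (A.3) to real and imaginary parts gives

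$$E\sup_{\|\gamma-\gamma_0\|\le\varepsilon}|\mathbb G_n(f_{\omega,\gamma}-f_{\omega,\gamma_0})|^2\le C\min(\varepsilon L,2)^2\log(2+\varepsilon L)\le C(\varepsilon L)^{1/8}.$$

The function $L^{1/8-8/7}$ is integrable. Thus, on the event $\|\hat\gamma-\gamma_0\|\le\varepsilon$, the second integral is bounded by a variable with mean at most $C\varepsilon^{1/8}$. This event has probability tending to one, and $\varepsilon$ is arbitrary. ∎

**Lemma 3.** *$\|\hat Y-Y^*\|_n=O_p(n^{-1/2})$ and $\mathbb P_n(\hat Y-Y^*)Z=o_p(n^{-1/2})$.*

*Proof.* The treated arm contributes

$$D\epsilon(1/\hat\pi-1/\pi)+(1-D/\hat\pi)(\hat\mu_1-\mu_1)$$

to $\hat Y-Y^*$. Since $\max_i\|X_i\|=o_p(n^{1/2})$, we have, uniformly over the sample,

$$1/\hat\pi-1/\pi=(1/\pi-1)\{e^{-\tilde X^T(\hat\beta-\beta_0)}-1\}=(1-1/\pi)\tilde X^T(\hat\beta-\beta_0)\{1+o_p(1)\}=o_p(1).$$

Let $\dot\mu_1$ be the gradient of $\mu_1(X;\alpha)$ at $\alpha_{1,0}$. Assumption 4 and dominated convergence give $\|\hat\mu_1-\mu_1-\dot\mu_1^T(\hat\alpha_1-\alpha_{1,0})\|_n=o_p(n^{-1/2})$. The control arm is symmetric. Hence

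$$\|\hat Y-Y^*-B^T(\hat\theta-\theta_0)\|_n=o_p(n^{-1/2}),$$

where $B$ collects $D\epsilon(1-1/\pi)\tilde X$, $(1-D/\pi)\dot\mu_1$ and their control counterparts. These are square integrable, which proves the first claim. They also have mean zero given $X$, so $\mathbb P_nZB^T\to_p0$, which proves the second. ∎

**Proof of Theorem 1.** Let $g_k=\Pi_kg_0$. By Lemma 1(c), C4′ and Markov's inequality,

$$|g_k|_2\le|g_0|_2<M,\qquad|g_k-g_0|_2\to0,\qquad\|g_k(U)-g_0(U)\|_n=o_p(n^{-1/2}).\tag{A.4}$$

Thus $(\gamma_0,g_k)$ is feasible in (2.1), and Lemma 3 yields $\|Y^*-\hat g(\hat U)\|_n\le\|\xi\|_n+o_p(1)$.

Give $G$ the metrizable topology of locally uniform convergence. It is compact, by Lemma 1(b), the Arzelà–Ascoli theorem and weak compactness of Hilbert balls. The loss $\{Y^*-g(\gamma^TX)\}^2$ is continuous on $S\times G$ and is dominated by $C(\xi^2+\Phi^2)$. A family with an integrable envelope that depends continuously on a parameter in a compact metric space obeys the uniform law of large numbers (van der Vaart, 1998, Example 19.8). The mean loss is $P\xi^2+\|g(\gamma^TX)-g_0(U)\|_P^2$, so $\|\hat g(\hat U)-g_0(U)\|_P\to_p0$.

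The map $(\gamma,g)\mapsto\|g(\gamma^TX)-g_0(U)\|_P$ is continuous on a compact space, and by C2′ it vanishes only at $(\gamma_0,g_0)$. Hence $(\hat\gamma,\hat g)\to_p(\gamma_0,g_0)$ in $S\times G$. Convergence in $G$ implies convergence in $\|\cdot\|_v$, because $(g-g_0)^2v\le Cv^{9/10}$. ∎

**Proof of Theorem 2.** Put

$$\Delta=\hat\gamma-\gamma_0,\qquad t=\|\Delta\|,\qquad\psi=\hat g-g_k,\qquad\delta=\|\psi\|_v,\qquad\eta=n^{-9/26}+t.$$

Then $|\psi|_2\le2M$, and $t=o_p(1)$ by Theorem 1. Call a quantity *negligible* if it is $o_p(t+n^{-1/2})$. Since $\frac9{26}\cdot\frac{29}{20}>\frac12$, the quantity $\eta^{29/20}$ is negligible.

The residual is

$$\hat e=\hat Y-\hat g(\hat U)=\xi-\psi(\hat U)-\rho,\qquad\rho=g_k(\hat U)-g_0(U)-(\hat Y-Y^*).$$

Apply (A.2) to $g_k$ and Lemma 1(b) to $g_k'-g_0'$. With (A.4) and Lemma 3, this gives

$$\|\rho-g_0'(U)X^T\Delta+(\hat Y-Y^*)\|_n=o_p(t+n^{-1/2}),\qquad\|\rho\|_n=O_p(t+n^{-1/2}).\tag{A.5}$$

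*Step 1: the variational inequality.* Since $G_k$ is convex, $\mathbb P_n\hat e\,(g-\hat g)(\hat U)\le0$ for all $g\in G_k$. Let $q$ be any nonzero polynomial of degree less than $k$. By (A.4), we may take $g=g_k\pm(M-|g_0|_2)\,q/|q|_2$. This gives

$$|\mathbb P_n\hat e\,q(\hat U)|\le C|q|_2\Lambda,\qquad\text{where }\Lambda=\mathbb P_n\hat e\,\psi(\hat U)\ge0.\tag{A.6}$$

Substituting the expression for $\hat e$ into $\Lambda$, we obtain

$$\Lambda+\tfrac12\|\psi(\hat U)\|_n^2\le\mathbb P_n\xi\psi(\hat U)+\tfrac12\|\rho\|_n^2.$$

Use Lemma 2 with $s=2$, $\phi=\psi$, and $(A,\chi)=(\xi,1)$ or $(1,\psi)$. It shows that $\mathbb P_n\xi\psi(\hat U)$ and $\|\psi(\hat U)\|_n^2-\|\psi(\hat U)\|_P^2$ are both $O_p(n^{-1/2}\delta^{5/9})$. By C2′ and (A.1),

$$c_0\delta^2\le\|\psi(U)\|_P^2\le2\|\psi(\hat U)\|_P^2+Ct^2.$$

As $n^{-1/2}\le\eta^{13/9}$, these bounds combine to

$$\Lambda+\delta^2+\|\psi(\hat U)\|_n^2+\|\psi(\hat U)\|_P^2=O_p(\eta^{13/9}\delta^{5/9}+\eta^2)=O_p(\eta^2).\tag{A.7}$$

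The last equality holds because the first one forces $\delta=O_p(\eta)$.

*Step 2: the residual is nearly orthogonal to an approximation of $Z$.* Define

$$\ell=\min(k,\lceil1/\eta\rceil),\qquad\hat r=\Pi_\ell r,\qquad\hat Z=\hat g'(\hat U)W-\hat r(\hat U).$$

By C4′ and $m\ge2$, we have $k^{-(m-1)}\le k^{-m/2}\le C\eta$. Lemma 1(c) and C3′ therefore give

$$|\hat r|_1\le C,\qquad|\hat r|_2\le C\eta^{-1/2},\qquad\|\hat r-r\|_v+\|g_k'-g_0'\|_v\le C\eta^{1/2}.$$

Writing $\psi=\sum a_jh_j$, we also have

$$\|\psi'\|_v^2=\sum ja_j^2\le\delta\Big(\sum j^2a_j^2\Big)^{1/2}\le\delta|\psi|_2=O_p(\eta),$$

so $\|\hat g'-g_0'\|_v=O_p(\eta^{1/2})$. By (A.1),

$$\hat Z-Z=(\hat g'-g_0')(U)W-(\hat r-r)(U)+O(t^{1/2}\Phi).$$

If $|\phi|_1\le C$, Hölder's inequality and Lemma 1(a,b) give

$$P(1+\|X\|)^2\phi(U)^2\le\{P\phi(U)^2\}^{9/10}\{P(1+\|X\|)^{20}\phi(U)^2\}^{1/10}\le C\|\phi\|_v^{9/5}.\tag{A.8}$$

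By Lemma 2 with $s=1$ and $\chi=\phi$, replacing $P$ by $\mathbb P_n$ changes the left side by $O_p(n^{-1/2})$. Consequently,

$$\|\hat Z-Z\|_P=O_p(\eta^{9/20}),\qquad\|\hat Z-Z\|_n=o_p(1).\tag{A.9}$$

With probability tending to one, $\hat\gamma$ is interior to $\Gamma$. Stationarity on the sphere then makes $T=\mathbb P_n\hat e\,\hat g'(\hat U)X$ parallel to $\hat\gamma$, so $\|V^TT\|\le t\|T\|$. Moreover, $T=o_p(1)$. Indeed, $\mathbb P_n\xi\hat g'(\hat U)X=O_p(n^{-1/2})$ by Lemma 2, $\|\hat e-\xi\|_n=o_p(1)$ by (A.5) and (A.7), and $\|\hat g'(\hat U)X\|\le C\Phi$. Applying (A.6) to the coordinates of $\hat r$ now gives

$$\mathbb P_n\hat e\hat Z=V^TT-\mathbb P_n\hat e\,\hat r(\hat U)=o_p(t)+O_p(\eta^{3/2}),\tag{A.10}$$

which is negligible.

*Step 3: expansion.* We evaluate the three terms in

$$\mathbb P_n\hat e\hat Z=\mathbb P_n\xi\hat Z-\mathbb P_n\psi(\hat U)\hat Z-\mathbb P_n\rho\hat Z.$$

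For the first term, use Lemma 2 with $s=1$, $\chi=1$, and $A=\xi W$ or $\xi$. Its second bound replaces $\hat U$ by $U$. Its first bound, applied to $\hat g'-g_0'$ and $\hat r-r$, then replaces $(\hat g',\hat r)$ by $(g_0',r)$. Hence

$$\mathbb P_n\xi\hat Z=\mathbb P_n\xi Z+o_p(n^{-1/2}).$$

For the second term, use Lemma 2 with $s=1$, $\phi=\psi$, and $(A,\chi)=(W,\hat g')$ or $(1,\hat r)$. It gives $\mathbb G_n\psi(\hat U)\hat Z=O_p(\delta^{1/3})=o_p(1)$. Since $P\psi(U)Z=0$,

$$P\psi(\hat U)\hat Z=P\psi(\hat U)(\hat Z-Z)+P\{\psi(\hat U)-\psi(U)\}Z.$$

The first summand is $O_p(\eta^{29/20})$ by (A.7) and (A.9). The second is $O(t\|\psi'\|_v^{9/10}+t^{3/2})=o_p(t)$ by (A.2) and (A.8). Thus $\mathbb P_n\psi(\hat U)\hat Z$ is negligible.

For the third term, (A.5), (A.9), Lemma 3 and the law of large numbers show that $\mathbb P_n\rho\hat Z-E[Zg_0'(U)X^T]\Delta$ is negligible. Since $X=VW+\gamma_0U$ and $E[Z\mid U]=0$, this expectation equals $JV^T$.

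Inserting the three evaluations into (A.10) yields

$$JV^T\Delta=\mathbb P_n\xi Z+o_p(t+n^{-1/2}).$$

Both $\hat\gamma$ and $\gamma_0$ are unit vectors, so $\gamma_0^T\Delta=-t^2/2$ and $\|V^T\Delta\|=t\{1+o_p(1)\}$. As $J$ is nonsingular and $\mathbb P_n\xi Z=O_p(n^{-1/2})$, we get $t=O_p(n^{-1/2})$, and the stated expansion follows. Finally, $\xi Z$ has mean zero and covariance $\Omega$, so the central limit theorem completes the proof. ∎

**Proof of Proposition 1.** (a) Since $h_0$ is constant, the first row of $\Sigma_2$ is zero. If $h_0$ is omitted, the identity $Eh_{k-1}'(U)^2=(k-1)Eh_{k-2}(U)^2$ gives $\lambda_{\max}(\Sigma_2)\ge(k-1)\lambda_{\min}(\Sigma_3)$ for $k\ge3$. This contradicts C2 for large $k$.

(b) Here $\Sigma_\Gamma=I_2$. Put $\hat\vartheta=\arcsin\hat\gamma_2$. Then $V^T(\hat\gamma-\gamma_0)=\pm\sin(\hat\vartheta-\vartheta)$ and $|\hat\vartheta-\vartheta|<3$, so (1.1) implies $\sqrt n(\hat\vartheta-\vartheta)\xrightarrow{d}N(0,1)$. The model is differentiable in quadratic mean, with Fisher information $E[DW^2]=1/2$. In such a model, if $\sqrt n(\hat\vartheta-\vartheta)$ has a limit law under every $\vartheta$, then for almost every $\vartheta$ that law is the convolution of $N(0,2)$ with a probability measure (van der Vaart, 1998, Theorem 8.9). Its variance is then at least 2, a contradiction.

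(c) Now $Y_i^*=U_i+\xi_i$, where $\xi_i\sim N(0,4)$ is independent of $U_i$. Given the $U_i$, the coefficient of $h_{k-1}$ in the unconstrained least squares fit is normal with variance

$$\frac{4}{\min_{\deg q<k-1}\sum_i(h_{k-1}-q)(U_i)^2}\ \ge\ \frac{4(k-1)!}{\sum_iU_i^{2k-2}}.$$

The inequality follows by choosing $q$ to cancel all but the leading monomial of $h_{k-1}$. Eventually $k\ge n^{1/m}$, and $\max_iU_i^2\le3\log n$ with probability tending to one, so the variance diverges in probability. The unconstrained fit therefore lies outside the ball with probability tending to one. By strict convexity, the constrained fit then lies on the boundary $\|\hat g\|_v=M$, and the triangle inequality proves the claim. ∎
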